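# SHARP LIMITS OF BOOTSTRAP APPROXIMATION FOR THE NUCLEAR NORM PENALIZED ESTIMATOR

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Consider multivariate regression in fixed dimension, with a rank-deficient coefficient matrix of rank $r\ge1$ and a nuclear norm penalty of exact order $\sqrt n$. Choudhury, Das and Chatterjee (2026) proved that a thresholded Perturbation Bootstrap has the same weak limit as the penalized estimator. We determine how far this can be strengthened to uniform approximation of probabilities. With normal errors, every procedure fails uniformly over convex sets at almost every matrix of rank $r$. The limit superior of its error is almost surely at least half the limiting probability of recovering the rank, and a modified Bootstrap attains this bound. Failure also occurs for the marginal laws of finitely many linear contrasts. For the first $k_n$ members of any list of contrasts, the Bootstrap is consistent almost everywhere if $\sum_n k_nn^{-r-1}<\infty$. If the series diverges and the errors are normal, some list defeats every procedure almost everywhere. Finally, we give a $20\times20$ example in which balanced simultaneous Bootstrap intervals of nominal level 90% have limiting coverage below 2.5%.

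*Key words and phrases.* Convex sets, Low rank matrix, Lower bound, Nuclear norm, Perturbation Bootstrap, Simultaneous inference.

## 1. INTRODUCTION

We work in the regression model

$$Y=XA+E, \tag{1.1}$$

with a non-random $n\times p$ design $X$ and an unknown $p\times T$ matrix $A$ of rank $r$, where $1\le r<\min(p,T)$. The dimensions $p$ and $T$ stay fixed as $n\to\infty$. The nuclear norm penalized (NNP) estimator is

$$\tilde A_n=\arg\min_B\big\{\|Y-XB\|_F^2+\lambda_n\|B\|_*\big\},\qquad n^{-1/2}\lambda_n\to\lambda_0\in(0,\infty). \tag{1.2}$$

Inference based on $\tilde A_n$ requires an estimate of the law $F_{n,A}$ of $S_n=\sqrt n(\tilde A_n-A)$.

For the Lasso, Knight and Fu (2000) found the limit law, and Chatterjee and Lahiri (2011) and Das and Lahiri (2019) showed that Bootstrap methods reproduce it after thresholding. For the nuclear norm, Bach (2008) found the limit law and the limiting probability $\kappa(A)\in(0,1)$ that $\tilde A_n$ has rank $r$. Choudhury, Das and Chatterjee (2026, Theorem 4.1) proved that a thresholded Perturbation Bootstrap (PB) converges weakly to this limit law, almost surely.

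The natural next step is approximation uniformly over convex sets, which is the usual way to justify regions whose shape is chosen from the data. For least squares, this follows from weak convergence by a theorem of Ranga Rao (1962). For Lasso-type penalties, Hejný et al. (2024) proved that the sampling law converges on every convex set. We show that for the nuclear norm no method can take this step. Under the conditions of section 2, our results are as follows.

1. With normal errors, every estimator of $F_{n,A}$ has, at almost every $A$ of rank $r$, an error over convex sets whose limit superior is at least $\kappa(A)/2$. This constant is attained (Theorems 3.1 and 4.2).
2. For any prescribed families of linear contrasts, we find exactly the matrices at which the PB is consistent for their marginal laws. With normal errors, no procedure enlarges this set by more than a null set (Theorems 3.1 and 4.1).
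3. The critical number of contrasts is $n^r$, up to a logarithmic factor determined by a series test (Corollary 4.1). With normal errors, the joint law of a set of entries can be estimated over convex sets almost everywhere exactly when the set is independent in the matrix completion matroid (Corollary 4.2).
4. In a rank one example, standard simultaneous PB intervals have limiting coverage that is exponentially small in $p$ (Theorem 5.1).

The cause is curvature. With probability close to $\kappa(A)$, the estimator lies on the manifold of rank $r$ matrices. A contrast nearly normal to this manifold then fluctuates on the scale $n^{-1}$. Its law on that scale changes when $A$ moves by $n^{-1/2}$, and the data cannot resolve such a move.

The closest lower bounds are those of Leeb and Pötscher (2006) and Pötscher and Leeb (2009), whose two-point argument we use. They exclude *uniform* consistency in the parameter near a smaller model, while pointwise consistent estimators exist. Here *pointwise* consistency fails almost everywhere, even when the rank is known. Passing from local alternatives to almost every parameter is an idea from the theory of superefficiency (cf. Bahadur (1964)).

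The failure for a single normal contrast is a form of first order degeneracy. Chen and Fang (2019) studied the resulting Bootstrap failure, and Bei and Navjeevan (2026) proved impossibility results near a degenerate point. Those works treat a given functional near its exceptional points. Here every $A$ is exceptional for some contrasts, and we determine when this matters and how much it costs.

Section 2 fixes the notation and assumptions. Section 3 states the lower bound, section 4 gives the matching results for the Bootstrap, and section 5 contains the example. All proofs are in the appendix.

## 2. NOTATIONS AND REGULARITY CONDITIONS

Write $\langle M,Q\rangle=\operatorname{tr}(M^\top Q)$, $\|\cdot\|$ for the Frobenius or Euclidean norm, $B^+$ for the Moore–Penrose inverse, and $m=\min(p,T)$. Let $\mathcal R_r$ be the manifold of $p\times T$ matrices of rank $r$. "Almost every $A$" refers to its volume measure. The rows $(X_i,Y_i,E_i)$, $i\ge1$, form one infinite sequence, and $\mathbf P_A$ is the law of $(Y_i)_{i\ge1}$. We assume the following throughout.

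- (A.1) The entries of $E$ are i.i.d. with mean $0$, variance $\sigma^2>0$ and a finite third absolute moment.
- (A.2) $n^{-1}\sum_{i\le n}\|X_i\|^3=O(1)$, and $C_n=n^{-1}X^\top X$ tends to a positive definite matrix $C$.
- (A.3) $\lambda_n$ is non-random and $\tau_n=\lambda_n/(2\sqrt n)\to\tau=\lambda_0/2\in(0,\infty)$.
- (A.4) $A\in\mathcal R_r$, with $1\le r<m$.

The positive singular values of $A$ need not be distinct. For the lower bounds only, we add:

- (N) The errors are normal.

Let $A=U_1\Sigma V_1^\top$ be a compact singular value decomposition, and complete $U_1,V_1$ to orthogonal matrices $(U_1,U_0)$ and $(V_1,V_0)$. Put

$$J(A)=U_1V_1^\top,\qquad \Pi_A^\perp M=U_0U_0^\top MV_0V_0^\top,\qquad \Pi_AM=M-\Pi_A^\perp M .$$

These depend smoothly on $A\in\mathcal R_r$. The ranges $\mathcal T_A$ of $\Pi_A$ and $\mathcal N_A$ of $\Pi_A^\perp$ are the tangent and normal spaces of $\mathcal R_r$ at $A$. We use the same notation for other sizes and ranks. By Watson (1992),

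$$\partial\|A\|_*=\{J(A)+N:\ N\in\mathcal N_A,\ \|N\|_{\rm op}\le1\}. \tag{2.1}$$

Let $\Gamma$ be a $(p-r)\times(T-r)$ matrix of independent standard normal variables, and define

$$\kappa(A)=\mathbf P\big(\|(U_0^\top C^{-1}U_0)^{-1/2}\,\Gamma\|_{\rm op}\le\tau/\sigma\big)\in(0,1). \tag{2.2}$$

This is the limit of $\mathbf P_A(\operatorname{rank}\tilde A_n=r)$; see Lemma A.2.

A *contrast* is a $p\times T$ matrix of norm one. Let $\mathcal M_n$ be non-empty, non-random sets of contrasts. For set functions $F,F'$, define

$$d_n(F,F')=\sup_{M\in\mathcal M_n}\ \sup_{I}\ \big|(F-F')\{Q:\langle M,Q\rangle\in I\}\big|,\qquad d_{\rm c}(F,F')=\sup_{\mathcal C}|(F-F')(\mathcal C)|,$$

where $I$ ranges over intervals and $\mathcal C$ over convex Borel sets. Thus $d_n\le d_{\rm c}$.

To make $d_n$ measurable, we restrict $M$ to a countable dense subset of $\mathcal M_n$ and $I$ to intervals $(a,b]$ with rational endpoints. For probability measures this does not change $d_n$, because the inner supremum is lower semicontinuous in $M$. For other set functions it only strengthens the lower bound.

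## 3. MAIN RESULT ON ESTIMATING THE DISTRIBUTION OF $\tilde A_n$

An *estimator of the law* is any rule $\hat F_n$ that assigns a real statistic of $(Y_1,\dots,Y_n)$ to each set under consideration. It need not be additive, and it may use the true $r$ and $\sigma$. Its accuracy is governed by how close $\mathcal M_n$ comes to the normal space. Define

$$\rho_n(A)=\sqrt n\inf_{M\in\mathcal M_n}\|\Pi_AM\|,\qquad \mathcal B=\{A\in\mathcal R_r:\ \liminf_n\rho_n(A)<\infty\}.$$

**Theorem 3.1.** *Assume (A.1)–(A.4) and (N). Let $\hat F_n$ be any estimator of the law. Then for almost every $A\in\mathcal B$:*

*(a) $\limsup_n\mathbf P_A\big(d_n(\hat F_n,F_{n,A})>\varepsilon\big)>0$ for every $\varepsilon<\kappa(A)/2$;*

*(b) $\limsup_n d_n(\hat F_n,F_{n,A})\ge\kappa(A)/2$, $\mathbf P_A$-almost surely.*

The proof is in section B.1. If $\mathcal M_n$ contains all rank one contrasts, then $\mathcal B=\mathcal R_r$. Hence the conclusions hold for $d_{\rm c}$ at almost every $A\in\mathcal R_r$. They apply in particular to subsampling, the $m$ out of $n$ Bootstrap and the parametric Bootstrap.

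**Remark 3.1.** Each set in the definition of $d_n$ is a difference of two half-spaces. So for half-spaces alone the theorem gives the bound $\kappa(A)/4$. Also, $\kappa(A)\to1$ as $\lambda_0\to\infty$. For large $\lambda_0$, the bound $\kappa(A)/2$ is therefore close to the error made by assigning the value $1/2$ to every set.

## 4. BOOTSTRAP APPROXIMATION

We recall the PB of Choudhury, Das and Chatterjee (2026). Take $a_n\to0$ with $\sqrt n\,a_n/\log n\to\infty$. Obtain $\check A_n$ from $\tilde A_n$ by setting to zero all singular values not exceeding $a_n$. Let $g_i^*$ be i.i.d. multipliers, independent of the data, with mean $0$, variance $1$ and a finite third absolute moment. (In their notation, $g_i^*=G_i^*/\mu_{G^*}-1$.) Compute $\tilde A_n^*$ from (1.2) with the responses

$$Y_i^*=X_i\check A_n+g_i^*(Y_i-X_i\check A_n).$$

Write $\mathbf P_*$ for probability given the data, and $F_n^*$ for the conditional law of $S_n^*=\sqrt n(\tilde A_n^*-\check A_n)$.

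**Theorem 4.1.** *Assume (A.1)–(A.4).*

*(a) If $A\notin\mathcal B$, then $d_n(F_n^*,F_{n,A})\to0$ in probability.*

*(b) If $A\in\mathcal B$, then $\limsup_n\mathbf P_A\big(d_n(F_n^*,F_{n,A})>\varepsilon\big)>0$ for every $\varepsilon<\kappa(A)$.*

*(c) In both cases, $\limsup_nd_{\rm c}(F_n^*,F_{n,A})\le\kappa(A)$ almost surely.*

For instance, if the last row and the last column of $A$ vanish, the PB is inconsistent in Kolmogorov distance for the entry $(p,T)$. On the other hand, under (N), Theorem 3.1 shows that the PB is consistent at almost every matrix where a given competitor is consistent.

Where the PB fails, its error reaches twice the lower bound. The following modification closes this gap:

$$F_n^{\dagger}(\mathcal C)=\mathbf P_*\big(S_n^*\in\mathcal C,\ \operatorname{rank}\tilde A_n^*\ne\operatorname{rank}\check A_n\big)+\tfrac12\,\mathbf P_*\big(\operatorname{rank}\tilde A_n^*=\operatorname{rank}\check A_n\big).$$

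It is not a probability measure, and it does not require knowledge of $r$.

**Theorem 4.2.** *Under (A.1)–(A.4), $\limsup_nd_{\rm c}(F_n^\dagger,F_{n,A})\le\kappa(A)/2$ almost surely. Hence the constant in Theorem 3.1 cannot be increased.*

Both theorems are proved in section B.2. We next ask how many contrasts can be handled at once.

**Corollary 4.1** (The critical number of contrasts)**.** *Assume (A.1)–(A.4). Let $k_n\uparrow\infty$ be positive integers. Given a list of contrasts $M_1,M_2,\dots$, put $\mathcal M_n=\{M_1,\dots,M_{k_n}\}$.*

*(a) If $\sum_nk_nn^{-r-1}<\infty$, then for every list and almost every $A$, $d_n(F_n^*,F_{n,A})\to0$ in probability.*

*(b) If $\sum_nk_nn^{-r-1}=\infty$, there is a list of rank one contrasts for which $\mathcal B$ has full measure. Under (N), the conclusions of Theorem 3.1 then hold for every estimator at almost every $A$.*

Thus $n^r/(\log n)^{1+\eta}$ contrasts can always be handled when $\eta>0$, while $n^r/\log n$ contrasts can be too many. The criterion does not involve $p$ or $T$. It is analogous to Khintchine's theorem on rational approximation.

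We now turn to joint laws. For a nonzero subspace $\mathcal L\subset\mathbf R^{p\times T}$, let $d_{\mathcal L}$ be the distance $d_{\rm c}$ restricted to sets $\mathcal C+\mathcal L^\perp$ with $\mathcal C\subset\mathcal L$ convex.

**Corollary 4.2** (Joint laws)**.** *Under (A.1)–(A.4), exactly one of the following holds.*

*(a) $\mathcal L\cap\mathcal N_A=\{0\}$ for almost every $A$. At each such $A$, $d_{\mathcal L}(F_n^*,F_{n,A})\to0$ almost surely.*

*(b) $\mathcal L\cap\mathcal N_A\neq\{0\}$ for every $A\in\mathcal R_r$. Under (N), the conclusions of Theorem 3.1 hold for $d_{\mathcal L}$, for every estimator at almost every $A$.*

The corollaries are proved in section B.3.

**Remark 4.1.** Let $\mathcal L$ consist of the matrices supported on a given set of entries. Case (a) says that the differentials of these entries are linearly independent at a generic point of $\mathcal R_r$. This is independence in the rank $r$ matrix completion matroid (cf. Singer and Cucuringu (2010); Király et al. (2015)). For $r=1$, it means that the entries form a forest in the bipartite graph of rows and columns. Any $(r+1)\times(r+1)$ submatrix falls under case (b).

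## 5. AN EXAMPLE ON COVERAGE

The results above do not affect the norm-ball confidence regions of Choudhury, Das and Chatterjee (2026). They do affect regions whose shape is learned from the Bootstrap.

Let $\mathcal M=-\mathcal M$ be a set of contrasts containing all those of rank one. Following Beran (1988), we give each contrast an equal-tailed percentile interval, and calibrate the common tail probability so that the simultaneous Bootstrap coverage is $1-\alpha$. Precisely, set

$$\operatorname{dep}_n(Q)=\inf_{M\in\mathcal M}\mathbf P_*\big(\langle M,S_n^*\rangle\ge\langle M,Q\rangle\big),\qquad \gamma_n=\max\{\gamma:\mathbf P_*(\operatorname{dep}_n(S_n^*)\ge\gamma)\ge1-\alpha\}.$$

The matrices lying in all the intervals form the convex region

$$\mathcal K_n=\{B:\operatorname{dep}_n(\sqrt n(\tilde A_n-B))\ge\gamma_n\}.$$

When $\mathcal M$ contains every contrast, this is a Tukey depth region of the kind studied by Yeh and Singh (1997).

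**Theorem 5.1.** *Assume (A.1)–(A.4) with $p=T\ge3$, $r=1$, $C=I_p$, $\sigma=1$ and $\lambda_n=8\sqrt{np}$. Suppose that $q>0$ satisfies*

$$(1-e^{-2p})\,\mathbf P(\chi^2_{2p-1}<q)>1-\alpha,\qquad \gamma:=\frac{e^{-q/2}}{7(q+2)}>e^{-2p}.$$

*Put $\ell=-\log(\gamma-e^{-2p})$. Then for every $A$ of rank one,*

$$\limsup_n\mathbf P_A(A\in\mathcal K_n)\le e^{-2p}+\mathbf P\big(\chi^2_{2p-4}\le2\ell/3\big). \tag{5.1}$$

*For $p=20$ and $\alpha=0.1$, the choice $q=51$ makes this bound less than $0.025$. For fixed $\alpha\in(0,1)$, the choice $q=3p$ makes it exponentially small as $p\to\infty$.*

The proof is in section B.4. The penalty here is about $4\|X^\top E\|_{\rm op}$, the level required by the error bounds of Negahban and Wainwright (2011). The errors need not be normal, and the signal may be arbitrarily strong.

## APPENDIX A. REQUISITE LEMMAS

We fix $A\in\mathcal R_r$ and write $\kappa=\kappa(A)$. Every statement about sequences also applies along subsequences of $n$.

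**Lemma A.1** (Curvature)**.** *Let $B$ be a matrix of rank $k\ge1$.*

*(a) If $B+\Delta$ has rank $k$ and $\|\Delta\|\le\sigma_k(B)/2$, then $\|\Pi_B^\perp(\Delta-\Delta B^+\Delta)\|\le2\|\Delta\|^3/\sigma_k(B)^2$.*

*(b) For each nonzero $N\in\mathcal N_B$, there is $h\in\mathcal T_B$ with $\langle N,hB^+h\rangle>0$.*

*Proof.* (a) Write $\Delta$ in blocks in the singular bases of $B$, and let $\Sigma$ be the nonzero block of $B$. The rank condition makes the Schur complement vanish, so $\Delta_{00}=\Delta_{01}(\Sigma+\Delta_{11})^{-1}\Delta_{10}$. The corresponding block of $\Delta B^+\Delta$ is $\Delta_{01}\Sigma^{-1}\Delta_{10}$. The two inverses differ by at most $2\|\Delta\|/\sigma_k(B)^2$ in operator norm.

(b) Let $(a,b)$ and $(u,v)$ be leading singular pairs of $N$ and $B$. For $h=av^\top+ub^\top$ we have $hB^+h=ab^\top/\sigma_1(B)$. ∎

Let $W$ have independent $N_p(0,\sigma^2C)$ columns. Define

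$$\hat S_n(B,w)=\arg\min_Q\big\{\langle Q,C_nQ\rangle-2\langle Q,w\rangle+\lambda_n\|B+n^{-1/2}Q\|_*\big\},$$

$$\hat S(w)=\arg\min_Q\big\{\langle Q,CQ\rangle-2\langle Q,w\rangle+2\tau\langle J(A),Q\rangle+2\tau\|U_0^\top QV_0\|_*\big\}.$$

The second problem is strictly convex, as is the first for large $n$. We have $Q=\hat S(w)$ if and only if

$$w=CQ+\tau\big(J(A)+U_0ZV_0^\top\big)\quad\text{for some } Z\in\partial\|U_0^\top QV_0\|_*. \tag{A.1}$$

Call $(A_n,w_n)$ *admissible* if $A_n\in\mathcal R_r$ is non-random, $A_n\to A$, and $w_n\to W$ in distribution. Let $\mu_n$ be the law of $Q_n=\hat S_n(A_n,w_n)$. Write $\mu_n=\mu_n^0+\mu_n^1$, where $\mu_n^0$ is the part on which $A_n+n^{-1/2}Q_n$ has rank $r$. Let $\mu^1$ be the law of $\hat S(W)$ restricted to the complement of $\mathcal T_A$.

The next lemma is a joint form of Propositions 8 and 9 of Bach (2008), with a moving center.

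**Lemma A.2** (Splitting by rank)**.** *There is a Gaussian matrix $\xi$ with a positive density on $\mathcal T_A$ such that, for every admissible sequence, $\mu_n^0\to\kappa\operatorname{Law}(\xi)$ and $\mu_n^1\to\mu^1$ weakly.*

*Proof.* Since $C$ is positive definite, $C\mathcal T_A\cap\mathcal N_A=\{0\}$. So each $w$ has a unique representation

$$w=C\xi(w)+\tau\big(J(A)+U_0Z(w)V_0^\top\big),\qquad\xi(w)\in\mathcal T_A .$$

By equation (A.1), $\hat S(w)\in\mathcal T_A$ if and only if $\|Z(w)\|_{\rm op}\le1$, and in that case $\hat S(w)=\xi(w)$.

Applying $\Pi_A$ shows that $\xi=\xi(W)$ is an invertible affine function of $\Pi_AW$. Multiplying by $U_0^\top C^{-1}$ on the left and $V_0$ on the right gives

$$Z(W)=\tau^{-1}(U_0^\top C^{-1}U_0)^{-1}U_0^\top C^{-1}WV_0 .$$

Hence $\mathbf P(\|Z(W)\|_{\rm op}\le1)=\kappa$. For $L\in\mathcal T_A$ and $N\in\mathcal N_A$, the covariance of $\langle L,W\rangle$ and $\langle N,C^{-1}W\rangle$ is $\sigma^2\langle L,N\rangle=0$. So $\xi$ and $Z(W)$ are independent.

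Since $\|Z(W)\|_{\rm op}\ne1$ almost surely, Skorokhod's representation reduces the lemma to two claims about a deterministic sequence $w_n\to w$.

*Claim 1: $Q_n\to\hat S(w)$.* Optimality gives $w_n=C_nQ_n+\tau_nG_n$ with $G_n\in\partial\|A_n+n^{-1/2}Q_n\|_*$. So $(Q_n,G_n)$ is bounded. Any limit point $(Q,G)$ satisfies $w=CQ+\tau G$ and $G\in\partial\|A\|_*$.

Each $G'=J(A)+N\in\partial\|A\|_*$ is the limit of $G_n'=J(A_n)+\Pi_{A_n}^\perp N\in\partial\|A_n\|_*$. Monotonicity of the subdifferential gives $\langle G_n-G_n',Q_n\rangle\ge0$. Therefore $G$ maximizes $\langle\cdot,Q\rangle$ over $\partial\|A\|_*$, which is equation (A.1). This proves the claim, and also shows that $G_n\to G$.

*Claim 2: eventually $A_n+n^{-1/2}Q_n$ has rank $r$ if $\|Z(w)\|_{\rm op}<1$, and does not if $\|Z(w)\|_{\rm op}>1$.* The rank is eventually at least $r$. By (2.1), it is at most the number of singular values of $G_n$ equal to $1$. If $\|Z(w)\|_{\rm op}<1$, then $\sigma_{r+1}(G)<1$, which settles the first case. If the rank equals $r$ infinitely often, Lemma A.1(a) at $A_n$ gives $\Pi_A^\perp\hat S(w)=0$, so $\|Z(w)\|_{\rm op}\le1$. ∎

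**Lemma A.3** (The part with excess rank)**.** *For every admissible sequence, $d_{\rm c}(\mu_n^1,\mu^1)\to0$.*

*Proof.* Ranga Rao (1962, Theorem 4.2) states that weak convergence is uniform over convex Borel sets if the limit gives zero mass to the boundary of every convex set. We verify this for $\mu^1$, which is carried by the manifolds

$$\mathcal S_k=\{Q:\operatorname{rank}(U_0^\top QV_0)=k\},\qquad1\le k\le m-r.$$

For $Q\in\mathcal S_k$, put $D=U_0^\top QV_0$. The normal space of $\mathcal S_k$ at $Q$ is $U_0\mathcal N_DV_0^\top$.

First we show that $\mu^1$ is absolutely continuous on $\mathcal S_k$. The pairs $(Q,N)$ with $Q\in\mathcal S_k$ and $N\in\mathcal N_D$ form a vector bundle of total dimension $pT$. If $\hat S(w)=Q\in\mathcal S_k$, equations (2.1) and (A.1) show that $w$ is the image of such a pair under the smooth map

$$(Q,N)\mapsto CQ+\tau\big(J(A)+U_0(J(D)+N)V_0^\top\big).$$

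The pairs lying over a null subset of $\mathcal S_k$ form a null set, so their image is Lebesgue null. Since $W$ has a density, absolute continuity follows.

Now suppose that $\mathcal C$ is convex and $\partial\mathcal C\cap\mathcal S_k$ has positive volume in $\mathcal S_k$. Take a density point $Q$ of this set. By the supporting hyperplane theorem, there is $M\ne0$ such that $\phi(Q')=\langle M,Q'-Q\rangle\le0$ on $\partial\mathcal C$. In local coordinates on $\mathcal S_k$ centered at $Q$, the function $\phi$ therefore cannot be positive on a truncated open cone with vertex $0$.

Its gradient must then vanish, so $M=U_0NV_0^\top$ with $0\ne N\in\mathcal N_D$. With $\Delta=U_0^\top(Q'-Q)V_0$, Lemma A.1(a) gives

$$\phi(Q')=\langle N,\Delta D^+\Delta\rangle+O(\|\Delta\|^3).$$

By Lemma A.1(b), the quadratic part is positive in some tangent direction. So $\phi$ is positive on a truncated open cone, a contradiction. ∎

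Say that a sequence of matrices $M_n$ has *type* $(L,N)\ne(0,0)$ if

$$\Pi_AM_n\to L,\qquad n^{-1/2}\Pi_A^\perp M_n\to N .$$

Given contrasts $M_n$, divide them by $\|\Pi_AM_n\|+n^{-1/2}$. The rescaled sequence has a type along a subsequence, and

$$N=0\ \text{ if }\ \sqrt n\|\Pi_AM_n\|\to\infty,\qquad N\ne0\ \text{ if }\ \sqrt n\|\Pi_AM_n\|\text{ is bounded}. \tag{A.2}$$

Rescaling does not change a supremum over all intervals. For a given type and $h,Q\in\mathcal T_A$, define

$$f_h(Q)=\langle L,Q\rangle+\langle N,\;QA^+Q+hA^+Q+QA^+h\rangle,$$

$$\delta(h)=\sup_I\big|\mathbf P(f_h(\xi)\in I)-\mathbf P(f_0(\xi)\in I)\big|.$$

**Lemma A.4** (One contrast)**.** *Let $M_n$ have type $(L,N)$, and let $A_n\in\mathcal R_r$ satisfy $h_n=\sqrt n(A_n-A)\to h$. Then $h\in\mathcal T_A$, and the following hold.*

*(a) If $Q_n\to Q$ and $A_n+n^{-1/2}Q_n\in\mathcal R_r$, then $Q\in\mathcal T_A$ and $\langle M_n,Q_n\rangle\to f_h(Q)$.*

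*(b) If $(A_n,w_n)$ is admissible, then $\mu_n^0\{\langle M_n,\cdot\rangle\in I\}\to\kappa\,\mathbf P(f_h(\xi)\in I)$ uniformly in $I$, and the limit has no atoms. Moreover,*

$$\sup_I\big|(\mu_n-F_{n,A})\{\langle M_n,\cdot\rangle\in I\}\big|\to\kappa\,\delta(h). \tag{A.3}$$

*(c) The function $\delta$ is continuous. It vanishes identically if $N=0$, and $\sup_h\delta(h)=1$ if $N\ne0$.*

*Proof.* Apply Lemma A.1(a) at $A$ to $n^{-1/2}h_n$ and to $n^{-1/2}(h_n+Q_n)$. This shows that $h$ and $Q$ are tangent. Subtracting the two expansions gives

$$\sqrt n\,\Pi_A^\perp Q_n\to\Pi_A^\perp\big[(h+Q)A^+(h+Q)-hA^+h\big],$$

which proves (a).

The polynomial $f_h$ is not constant on $\mathcal T_A$. This follows from Lemma A.1(b) if $N\neq0$, and from $L\ne0$ otherwise. So $f_h(\xi)$ has no atoms. Part (a), Lemma A.2 and the extended continuous mapping theorem give the convergence in (b), and Pólya's theorem makes it uniform.

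We have $S_n=\hat S_n(A,W_n)$ with $W_n=n^{-1/2}X^\top E$, and $(A,W_n)$ is admissible by Lyapunov's theorem. So the same convergence holds for $F_{n,A}$ with $h=0$. By Lemma A.3, the parts of $\mu_n$ and $F_{n,A}$ with excess rank differ by $o(1)$ in $d_{\rm c}$. This proves equation (A.3).

Continuity of $\delta$ also follows from Pólya's theorem. If $N=0$, then $f_h=f_0$. Otherwise take $h$ from Lemma A.1(b). Then $f_{th}=f_0+t\phi$, where $\phi$ is linear and $\phi(h)>0$, so $\phi(\xi)\neq0$ almost surely. As $t\to\infty$, we get $\mathbf P(|f_0(\xi)|\le\sqrt t)\to1$ and $\mathbf P(|f_{th}(\xi)|\le\sqrt t)\to0$. ∎

The last lemma collects facts from Choudhury, Das and Chatterjee (2026), with a proof for completeness. Note that $S_n^*=\hat S_n(\check A_n,W_n^*)$, where $W_n^*=n^{-1/2}\sum_{i\le n}g_i^*X_i^\top(Y_i-X_i\check A_n)$.

**Lemma A.5** (The Bootstrap is admissible)**.** *The sequence $\check h_n=\sqrt n(\check A_n-A)$ is tight. On an event $\Omega_0$ of probability one, $\check A_n$ eventually has rank $r$, and $(\check A_n,W_n^*)$ is admissible under $\mathbf P_*$.*

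*Proof.* Put $z_i=\operatorname{vec}(X_i^\top E_i)$. The moment assumptions and summation by parts give

$$\sum_{i\ge2}\frac{\mathbf E\|z_i\|^2}{i\log^2i}<\infty,\qquad\sum_{i\ge1}\frac{\mathbf E\|z_i\|^3}{i^{3/2}}<\infty .$$

By the first series and Kolmogorov's criterion, $\|W_n\|=o(\log n)$ almost surely. The optimality condition gives $\|S_n\|=O(1+\|W_n\|)$. By Weyl's inequality, exactly $r$ singular values eventually survive thresholding. Then $\check A_n$ is a best rank $r$ approximation to $\tilde A_n$, so $\|\check h_n\|\le2\|S_n\|$. This proves tightness, and also that $\check A_n\to A$.

By the second series, Chung's strong law gives $n^{-1}\sum_{i\le n}z_iz_i^\top\to\sigma^2I_T\otimes C$ almost surely. Kronecker's lemma gives $n^{-3/2}\sum_{i\le n}\|z_i\|^3\to0$ almost surely. Hence Lyapunov's theorem applies conditionally to $n^{-1/2}\sum_{i\le n}g_i^*z_i$. The difference between this sum and $\operatorname{vec}W_n^*$ has conditional second moment at most

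$$n^{-1}\sum_{i\le n}\|X_i\|^4\,\|\check A_n-A\|^2=O(n^{1/3})\,o(n^{-1}\log^2n)\to0 .\qquad∎$$

## APPENDIX B. PROOF OF MAIN RESULTS

### B.1. Proof of Theorem 3.1

**Step 1: the exceptional set.** Let $\mathcal H$ be a countable algebra that generates the $\sigma$-field of $(Y_i)_{i\ge1}$ and whose members depend on finitely many $Y_i$. For rational $\varepsilon>0$, $H\in\mathcal H$ and $k\ge1$, put

$$\mathcal E_n(B)=\{d_n(\hat F_n,F_{n,B})>\varepsilon\},\qquad\psi_{\varepsilon,H,k}(B)=\sup_{n\ge k}\mathbf P_B\big(H\cap\mathcal E_n(B)\big).$$

These are countably many bounded measurable functions of $B\in\mathcal R_r$. Fix a countable atlas. Almost every $A$ is a Lebesgue point of all these functions in some chart. Fix such an $A\in\mathcal B$.

For each of these functions $\psi$ and each $h\in\mathcal T_A$, there are $A_n\in\mathcal R_r$ with

$$\sqrt n(A_n-A)\to h,\qquad\psi(A_n)\to\psi(A). \tag{B.1}$$

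Indeed, let $\theta$ and $t$ represent $A$ and $h$ in the chart. For each $\eta>0$, the average of $|\psi-\psi(A)|$ over the ball with center $\theta+t/\sqrt n$ and radius $\eta/\sqrt n$ tends to zero. Letting $\eta$ decrease slowly to zero gives (B.1).

**Step 2: two separated laws.** Fix a rational $\varepsilon\in(0,\kappa/2)$. Since $A\in\mathcal B$, equation (A.2) provides a subsequence of contrasts $M_n\in\mathcal M_n$ which, after rescaling, has a type with $N\ne0$. By Lemma A.4(c), choose $h$ with $\kappa\delta(h)>2\varepsilon$. Neither the subsequence nor $h$ depends on $H$ or $k$.

Given $H$ and $k$, take $A_n$ from (B.1) for $\psi=\psi_{\varepsilon,H,k}$. Equation (A.3), applied to $(A_n,W_n)$, shows that $d_n(F_{n,A_n},F_{n,A})>2\varepsilon$ for all large $n$ in the subsequence. By the triangle inequality, $\mathcal E_n(A)\cup\mathcal E_n(A_n)$ is then the whole sample space.

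**Step 3: the likelihood ratio.** Let $\Lambda_n$ be the likelihood ratio of $A_n$ against $A$ for the first $n$ observations. For large $n$ in the subsequence, Step 2 gives

$$\psi(A)+\psi(A_n)\ge\mathbf P_A(H\cap\mathcal E_n(A))+\mathbf P_{A_n}(H\cap\mathcal E_n(A_n))\ge\mathbf E_A\big[\mathbf 1_H\min(1,\Lambda_n)\big].$$

With $h_n=\sqrt n(A_n-A)$, condition (N) gives

$$\log\Lambda_n=\sigma^{-2}\langle h_n,W_n\rangle-\tfrac12\sigma^{-2}\langle h_n,C_nh_n\rangle .$$

This converges in law to $N(-s^2/2,s^2)$, where $s^2=\langle h,Ch\rangle/\sigma^2$. The finitely many rows that determine $H$ contribute $o_P(1)$, and the other rows are independent of $H$. So the last expectation tends to $2\beta\,\mathbf P_A(H)$, where $\beta>0$ depends only on $s$.

By (B.1), $\psi(A)\ge\beta\,\mathbf P_A(H)$. Letting $k\to\infty$, we obtain

$$\limsup_n\mathbf P_A\big(H\cap\mathcal E_n(A)\big)\ge\beta\,\mathbf P_A(H)\qquad\text{for all }H\in\mathcal H. \tag{B.2}$$

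**Step 4: conclusion.** Taking $H$ to be the whole space proves (a). Put $\mathcal E=\limsup_n\mathcal E_n(A)$. By (B.2) and Fatou's lemma, $\mathbf P_A(H\cap\mathcal E)\ge\beta\,\mathbf P_A(H)$ for all $H\in\mathcal H$. The monotone class theorem extends this to all events $H$. Taking $H=\mathcal E^c$ gives $\mathbf P_A(\mathcal E)=1$. Letting $\varepsilon\uparrow\kappa/2$ proves (b). ∎

### B.2. Proofs of Theorems 4.1 and 4.2

Write $e_n=d_n(F_n^*,F_{n,A})$.

*Theorem 4.1(a).* Fix an outcome in $\Omega_0$, a number $R$, and a subsequence on which $\|\check h_n\|\le R$. Choose $M_n\in\mathcal M_n$ attaining the supremum in $e_n$ to within $1/n$. Along a further subsequence, $\check h_n$ converges and the rescaled $M_n$ has a type. Since $\rho_n(A)\to\infty$, this type has $N=0$. By Lemma A.4(b) and (c), $e_n\to0$ along this further subsequence.

It follows that $e_n\mathbf 1\{\|\check h_n\|\le R\}\to0$ on $\Omega_0$ for every $R$. Tightness of $\check h_n$ completes the proof.

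*Theorem 4.1(b).* Choose a non-random subsequence of contrasts $M_n\in\mathcal M_n$ whose rescaling has a type with $N\ne0$. By Lemma A.4(c), there is a closed ball $O$, centered in $\mathcal T_A$, such that $\kappa\delta>\varepsilon$ on $O\cap\mathcal T_A$. By compactness and equation (A.3), on $\Omega_0$ and for all large $n$ in the subsequence, $\check h_n\in O$ implies $e_n>\varepsilon$.

When $\tilde A_n$ and $\check A_n$ both have rank $r$, we have $\check h_n=S_n$. Hence Lemma A.2 gives

$$\liminf_n\mathbf P_A(\check h_n\in O)\ge\kappa\,\mathbf P(\xi\in\operatorname{int}O)>0 .$$

*Theorem 4.1(c) and Theorem 4.2.* On $\Omega_0$, the parts of $F_n^*$ and $F_{n,A}$ with excess rank differ by $o(1)$ in $d_{\rm c}$, by Lemma A.3. The two remaining parts each have total mass $\kappa+o(1)$. On any set, they therefore differ by at most $\kappa+o(1)$. The estimator $F_n^\dagger$ replaces the Bootstrap part by the constant $\kappa/2+o(1)$, so its error is at most $\kappa/2+o(1)$. ∎

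### B.3. Proofs of the corollaries

Let $\nu$ be the law of $B_1B_2^\top$, where $B_1$ and $B_2$ are independent standard Gaussian matrices of sizes $p\times r$ and $T\times r$. The product map is a submersion from the full rank pairs onto $\mathcal R_r$. So $\nu$ has the same null sets as the volume measure.

*Corollary 4.1.* Put $n_i=\min\{n:k_n\ge i\}$. Then

$$\sum_nk_nn^{-r-1}=\sum_i\sum_{n\ge n_i}n^{-r-1}\asymp\sum_in_i^{-r}. \tag{B.3}$$

Suppose that either the unit vector $a$ or the span of $U_1$ is uniformly distributed, and the other is fixed. Then $\|U_1^\top a\|^2$ has the $\mathrm{Beta}(r/2,(p-r)/2)$ law. Hence $\mathbf P(\|U_1^\top a\|\le t)\asymp t^r$ for $0<t\le1$, and the same holds for $V_1$.

(a) Let $(a,b)$ be a leading singular pair of a contrast $M$. Since $\sigma_1(M)\ge m^{-1/2}$,

$$\|\Pi_AM\|\ge\max(\|U_1^\top M\|,\|MV_1\|)\ge m^{-1/2}\max(\|U_1^\top a\|,\|V_1^\top b\|).$$

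Under $\nu$, the row and column spaces are independent and uniform. So $\nu\{A:\|\Pi_AM\|\le t\}\le ct^{2r}$, with $c$ independent of $M$.

By (B.3) and the Borel–Cantelli lemma, for almost every $A$ the numbers $\sqrt{n_i}\,\|\Pi_AM_i\|$ are all positive and tend to infinity. Since $i\le k_n$ implies $n\ge n_i$, we get $\rho_n(A)\to\infty$. Now apply Theorem 4.1(a).

(b) Take $M_i=a_ib_i^\top$, with all $a_i,b_i$ independent and uniform on their unit spheres. For fixed $A$,

$$\|\Pi_AM_i\|\le\|U_1^\top a_i\|+\|V_1^\top b_i\|.$$

The independent events $\{\sqrt{n_i}\,\|\Pi_AM_i\|\le2\}$ thus have probabilities at least $c'n_i^{-r}$, with $c'>0$. By (B.3), infinitely many of them occur almost surely, and then $A\in\mathcal B$. By Fubini's theorem, $\mathcal B$ has full measure for almost every list. ∎

*Corollary 4.2.* The space $\mathcal L\cap\mathcal N_A$ is the kernel of the map $M\mapsto(A^\top M,MA^\top)$ on $\mathcal L$. It is nonzero exactly when all minors of order $\dim\mathcal L$ of this map vanish. For $A=B_1B_2^\top$, these minors are polynomials in $(B_1,B_2)$. Their common zero set is therefore either everything or a null set. This gives the dichotomy.

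In case (b), apply Theorem 3.1 with $\mathcal M_n$ equal to the unit sphere of $\mathcal L$. In case (a), the orthogonal projection maps $\mathcal T_A$ onto $\mathcal L$, so the projection of $\xi$ has a density on $\mathcal L$. Ranga Rao's theorem then gives $d_{\mathcal L}(\mu_n^0,\kappa\operatorname{Law}(\xi))\to0$ for every admissible sequence. Lemmas A.3 and A.5 finish the proof. ∎

### B.4. Proof of Theorem 5.1

Here $\tau=4\sqrt p$. Davidson and Szarek (2001, Theorem II.13) give $\mathbf P(\|\Gamma\|_{\rm op}>2\sqrt{p-1}+t)\le e^{-t^2/2}$. So (2.2) yields $1-\kappa\le e^{-2p}$.

Write $A=suv^\top$, with $s>0$ and unit vectors $u,v$. Give $\mathcal T_A$ the coordinates

$$Q=(w-\tau)uv^\top+xv^\top+uy^\top,\qquad w\in\mathbf R,\quad x\perp u,\quad y\perp v .$$

Then $\Pi_A^\perp(QA^+Q)=xy^\top/s$. Since $\xi=\Pi_AW-\tau uv^\top$, its coordinates $(w',x',y')$ form a standard Gaussian vector of dimension $2p-1$.

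In Steps 1 and 2, fix an outcome in $\Omega_0$ and a subsequence along which $\check h_n\to h$.

**Step 1: eventually $\gamma_n\ge\gamma$.** For any type, $f_h$ is affine in $(w,x)$ when $y$ is fixed, and affine in $y$ when $(w,x)$ is fixed. For an affine function $\phi$, a point $z$ and a standard Gaussian vector $\zeta$, we have $\mathbf P(\phi(\zeta)\ge\phi(z))\ge\Phi(-\|z\|)$, where $\Phi$ is the standard normal distribution function. Apply this first to $y'$ given $(w',x')$, and then to $(w',x')$. With $t_1=\|(w,x)\|$ and $t_2=\|y\|$, we get

$$\mathbf P\big(f_h(\xi)\ge f_h(Q)\big)\ge\mathbf P\big(f_h(w',x',y')\ge f_h(w',x',y)\ge f_h(w,x,y)\big)\ge\Phi(-t_1)\Phi(-t_2).$$

We now use the bounds

$$\Phi(-t)\ge\frac{e^{-t^2/2}}{\sqrt{2\pi}\,(1+t)},\qquad(1+t_1)(1+t_2)\le2+t_1^2+t_2^2,\qquad\kappa>\frac{2\pi}7 .$$

They show that, for every type,

$$\kappa\,\mathbf P\big(f_h(\xi)\ge f_h(Q)\big)>\gamma\qquad\text{whenever }t_1^2+t_2^2\le q. \tag{B.4}$$

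Let $O=\{Q:\|Q+\tau uv^\top\|^2<q\}$. We claim that, eventually, $\operatorname{dep}_n(Q)\ge\gamma$ for every $Q\in O$ with $\check A_n+n^{-1/2}Q\in\mathcal R_1$. Otherwise there are such points $Q_n$ and contrasts $M_n$ for which

$$\mathbf P_*(\langle M_n,S_n^*\rangle\ge\langle M_n,Q_n\rangle)<\gamma$$

infinitely often. Pass to a subsequence on which $Q_n\to Q$ and the rescaled $M_n$ has a type. Lemma A.4(a) and (b) then contradict (B.4).

By the claim and Lemma A.2,

$$\liminf_n\mathbf P_*(\operatorname{dep}_n(S_n^*)\ge\gamma)\ge\kappa\,\mathbf P(\chi^2_{2p-1}<q)>1-\alpha .$$

So $\gamma_n\ge\gamma$ eventually.

**Step 2: the true error has small depth.** Suppose also that $\tilde A_n$ has rank one along the subsequence, so that eventually $S_n=\check h_n$. Let $(w,x,y)$ now denote the coordinates of $h$, and suppose that $3\|x\|\|y\|>\ell$. Put

$$a=\frac{x}{\|x\|},\quad b=\frac{y}{\|y\|},\quad c=\|x\|+\|y\|,\quad c_1=c+\|x\|,\quad c_2=c+\|y\| .$$

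Consider the rank one matrices

$$M_n=-s\sqrt n\Big(a-\frac{c_1u}{s\sqrt n}\Big)\Big(b-\frac{c_2v}{s\sqrt n}\Big)^{\!\top}.$$

They have type $L=c_1ub^\top+c_2av^\top$, $N=-s\,ab^\top$. By Lemma A.4(a) with $A_n=A$,

$$\langle M_n,S_n\rangle\to f_0(h)=c_1\|y\|+c_2\|x\|-\|x\|\|y\|=c^2+\|x\|\|y\| .$$

The variables $\zeta_1=a^\top x'$ and $\zeta_2=b^\top y'$ are independent and standard normal, and

$$f_h(\xi)=-\zeta_1\zeta_2+c(\zeta_1+\zeta_2)=\tfrac12\big[\zeta_1^2+\zeta_2^2+c^2-(\zeta_1+\zeta_2-c)^2\big].$$

Since $(\zeta_1^2+\zeta_2^2)/2$ is standard exponential and $c^2\ge4\|x\|\|y\|$,

$$\mathbf P\big(f_h(\xi)\ge f_0(h)\big)\le e^{-c^2/2-\|x\|\|y\|}\le e^{-3\|x\|\|y\|}.$$

Lemma A.4(b), applied to the Bootstrap, now gives

$$\limsup_n\operatorname{dep}_n(S_n)\le1-\kappa+e^{-3\|x\|\|y\|}<e^{-2p}+e^{-\ell}=\gamma .$$

Together with Step 1, this shows that $A\notin\mathcal K_n$ eventually along the subsequence.

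**Step 3: conclusion.** Put $x_n=(I_p-uu^\top)S_nv$ and $y_n=(I_p-vv^\top)S_n^\top u$. Fix $R,\eta>0$. By compactness and Steps 1 and 2, on $\Omega_0$ and for all large $n$, we have $A\notin\mathcal K_n$ whenever

$$\operatorname{rank}\tilde A_n=1,\qquad\|S_n\|\le R,\qquad3\|x_n\|\|y_n\|\ge\ell+\eta .$$

Apply Lemma A.2, and then let $R\to\infty$ and $\eta\to0$. This gives

$$\limsup_n\mathbf P_A(A\in\mathcal K_n)\le1-\kappa+\mathbf P\big(3\|x'\|\|y'\|\le\ell\big).$$

The norms $\|x'\|$ and $\|y'\|$ are independent $\chi_{p-1}$ variables. For independent factors, $2\chi_{p-2}\chi_{p-1}$ has the law $\chi^2_{2p-4}$, since their moments agree by the duplication formula. So $2\|x'\|\|y'\|$ is stochastically larger than $\chi^2_{2p-4}$, and (5.1) follows.

For $p=20$ and $\alpha=0.1$, the value $q=51$ is allowed, because the $0.9$ quantile of $\chi^2_{39}$ is $50.66$ and $\gamma=e^{-25.5}/371>e^{-40}$. Then $2\ell/3<21$, while the $0.025$ quantile of $\chi^2_{36}$ is $21.34$.

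For fixed $\alpha$ and large $p$, the value $q=3p$ is allowed and gives $2\ell/3=p+O(\log p)$. The chi-square lower tail in (5.1) is then exponentially small in $p$. ∎
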